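# Completion Time in the Gaussian Multi-Access Channel: The $K$-User Region and the Two-User Variable-Length Region

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Erkip determined the completion time region of the two-user Gaussian multi-access channel when the decoding times are fixed in advance. This paper gives the region for any number $K$ of users. Under a power constraint on every codeword and every time window, it also proves a strong converse and treats variable-length codes without feedback. In such codes the receiver chooses when to decode each user, and completion times are measured in expectation. With common randomness, the $K$-user region is the convex hull of the fixed-length region. Without common randomness, the exact region is found for two users. Whenever the Liu–Erkip region is not convex, the new region lies strictly between it and its convex hull.

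## I. Introduction

When several users upload files to one receiver, a user that has finished no longer interferes with the others. The time that each user needs therefore depends on when the others finish. Liu and Erkip [1] described this trade-off by the completion time region. They computed it for the two-user Gaussian multi-access channel (GMAC) and found that it need not be convex.

This paper removes two restrictions of their theorem: that there are two users, and that the decoding times are fixed in advance. The second restriction matters because of the non-convexity. Users who share a random variable can alternate between good operating points. Users who share nothing can still let their messages select their strategies, but their selections are independent and sometimes clash.

The contributions are as follows.

1. The fixed-length region is determined for all $K$, all powers and all file sizes (Theorem 1). The case $K=2$ is the main theorem of [1]. A strong converse is also proved.
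2. For all $K$, variable-length codes with common randomness achieve exactly the convex hull of this region. The gain is at most a factor of two (Theorem 2).
3. For $K=2$, the variable-length region without common randomness is determined exactly (Theorem 3). It differs from both previous regions whenever they differ from each other (Corollary 1). For the symmetric two-user channel, the smallest common expected completion time has a closed form (Theorem 4).

The region in item 1 holds under the per-symbol power constraint of [1], and follows quickly from known polymatroid facts. The strong converse and items 2 and 3 use the per-codeword constraint (2) below. Most of the work lies in item 3.

The journal version [2] of [1] covers further two-user channels and block power constraints, with fixed decoding times. Raj, Telatar and Tse [3] minimized the sum completion time of a symmetric $K$-user GMAC. Jäger, Lindermayr and Zondervan [4] showed that a greedy schedule minimizes weighted completion time under any given polymatroid rate constraint. The closest work to items 2 and 3 is that of Musy [5], who introduced separate stopping times for the users of a discrete multi-access channel. He gave an outer bound and a scheme that meets it in particular settings. Theorem 3 settles the two-user Gaussian version of his problem for all powers and file sizes. A common stopping time with feedback is studied in [6], and the strong converse for equal block lengths is due to Fong and Tan [7].

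Section II defines the codes and regions. Section III treats $K$ users, and Section IV treats two users without common randomness. Section V compares the regions.

*Notation:* Logarithms are to base 2, and $\gamma(x)=\frac12\log(1+x)$. We write $\bar x=1-x$, $x\vee y=\max\{x,y\}$ and $[x]^+=x\vee0$. For a set $S$ of users, $P(S)=\sum_{i\in S}P_i$, $\tau(S)=\sum_{i\in S}\tau_i$ and $W_S=(W_i)_{i\in S}$. Vector inequalities are element-wise, and $\mathbf 1$ is the all-one vector.

## II. Problem Formulation

### A. Channel and Codes

The $K$-user GMAC is
$$Y_n=X_{1,n}+\dots+X_{K,n}+Z_n,\tag{1}$$
with i.i.d. noise $Z_n\sim\mathcal N(0,1)$. User $i$ has power $P_i>0$ and file size $\tau_i>0$. The messages $W_i$ are independent and uniform, and $W_i$ has $\lceil m\tau_i\rceil$ bits, where $m\to\infty$.

**Definition 1.** A *variable-length code with common randomness* consists of:

- a discrete random variable $U$, independent of the messages and the noise;
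- encoders mapping $(W_i,U)$ to a codeword $(X_{i,1},X_{i,2},\dots)$;
- stopping times $N_i$ of the filtration generated by $(U,Y^n)$, and estimates $\hat W_i$ computed from $(U,Y^{N_i})$.

Its error probability is $P_e=\Pr[\hat W_i\ne W_i\text{ for some }i]$. A *variable-length code* is one with constant $U$. A *fixed-length code* has, in addition, constant $N_i$, and $X_{i,n}=0$ for $n>N_i$.

A sequence of codes must satisfy, for some $\epsilon_m\to0$,
$$\sum_{j=k+1}^{n}X_{i,j}^2\le (n-k)P_i+\epsilon_m m\quad\text{for every codeword and all }k<n.\tag{2}$$
Like the per-symbol constraint $E[X_{i,n}^2]\le P_i$ of [1], this prevents moving power from one period to another. It also prevents moving power from one message to another.

### B. Completion Time Regions

**Definition 2.** A vector $\mathbf d$ is *achievable* by a class of codes if some sequence in the class has $P_e\to0$ and $\limsup E[N_i]/m\le d_i$ for all $i$. The sets of achievable vectors are denoted by $\mathcal D^*$ for fixed-length codes, $\mathcal D^{\rm v}$ for variable-length codes, and $\mathcal D^{\rm cr}$ for variable-length codes with common randomness.

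A diagonal argument shows that these sets are closed. Clearly $\mathcal D^*\subseteq\mathcal D^{\rm v}\subseteq\mathcal D^{\rm cr}$.

**Remark 1.** The regions do not change if the receiver privately tells user $i$ to fall silent at time $N_i$, so that $N_i$ is the number of channel uses that the user spends. By adding or subtracting the decoded codeword, the receiver can simulate either model in the other until the first error. Truncating the stopping times at $L_mm$, with $L_m\to\infty$ and $L_mP_e\to0$, makes the effect of errors negligible.

## III. Completion Time Region for $K$-User GMAC

Let $f(S)=\gamma(P(S))$. The standard capacity region is
$$\mathcal C=\Big\{\mathbf r\ge0:\sum_{i\in S}r_i\le f(S)\text{ for all }S\Big\}.$$
For $\mathbf d\ge 0$ define
$$G_S(\mathbf d)=\int_0^\infty f(\{i\in S:d_i>t\})\,dt.\tag{3}$$

### A. Residual Uncertainty

Our converses follow the receiver's uncertainty through time. Let $\pi$ denote the posterior probabilities induced by a code, and set
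$$h_S^m(t)=-\tfrac1m\log \pi\big(W_S\mid Y^{\lfloor mt\rfloor},W_{S^c},U\big).$$
This is a random variable, and $h^m_\emptyset=0$. Let $J_m$ be the indicator that all messages are decoded correctly.

**Lemma 1.** Consider codes satisfying (2) with $E[N_i]=O(m)$. Along a subsequence, $\mathbf N/m$, $J_m$ and all $h_S^m(t)$ with rational $t$ converge jointly in distribution to limits $\mathbf D$, $J$ and $h_S(t)$. Almost surely, the $h_S$ extend to continuous non-negative functions on $[0,\infty)$ such that:

(a) $h_S(0)=\tau(S)$, and $0\le h_S(r)-h_S(t)\le f(S)(t-r)$ for $r\le t$;

(b) if $J=1$, $i\in S$ and $t\ge D_i$, then $h_S(t)=h_{S\setminus\{i\}}(t)$;

(c) if $K=2$, then $h_{12}\ge h_1+h_2$.

If $K=2$ and $U$ is constant, then the random functions $h_1$ and $h_2$ are independent.

*Proof:* See Appendix A. ∎

Suppose $J=1$. By (b), the function $t\mapsto h_{\{i\in S:D_i>t\}}(t)$ is continuous and eventually zero. Bounding its rate of decrease by (a) gives
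$$h_S(r)\le G_S(\mathbf D-r\mathbf 1),\qquad 0\le r\le\min_iD_i.\tag{4}$$

### B. Fixed-Length Codes

**Theorem 1.** Under either (2) or the per-symbol constraint of [1],
$$\mathcal D^*=\{\mathbf d\ge0:\ G_S(\mathbf d)\ge\tau(S)\text{ for all }S\subseteq\{1,\dots,K\}\}.\tag{5}$$
Under (2), fixed-length codes with $\mathbf N/m\to\mathbf d\notin\mathcal D^*$ have $P_e\to1$.

*Proof:* We begin with achievability. The numbers $d_i$ cut time into phases. Let phase $j$ have length $\Delta_j$ and set of unfinished users $S_j$, so that
$$G_S(\mathbf d)=\sum_j\Delta_jf(S\cap S_j).$$
Each summand is non-decreasing and submodular in $S$, and vanishes at $\emptyset$. The polymatroid of a sum of such functions is the Minkowski sum of their polymatroids [8, Ch. 44]; the same decomposition is used for fading states in [9]. Hence the inequalities in (5) give $\boldsymbol\tau=\sum_j\Delta_j\mathbf r^{(j)}$, with $\mathbf r^{(j)}\in\mathcal C$ supported on $S_j$.

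As in [1], split the messages among the phases. In phase $j$, use i.i.d. Gaussian codebooks with variances slightly below $P_i$ and rates slightly below $\mathbf r^{(j)}$. Users of rate zero stay silent. By Kolmogorov's maximal inequality, a vanishing fraction of codewords violates (2) with $\epsilon_m=m^{-1/3}$, and these are replaced by zero. The codebooks are exponentially large, so Chebyshev's inequality and a union bound also give all per-symbol constraints with probability tending to one. Closedness of $\mathcal D^*$ removes the rate back-off.

Under the per-symbol constraint, Fano's inequality and the Gaussian entropy bound give
$$m\tau(S)-o(m)\le I(W_S;Y^{\max_iN_i}\mid W_{S^c})\le\sum_nf(\{i\in S:N_i\ge n\})=G_S(\mathbf N),$$
which is the converse.

Under (2), suppose that $\mathbf N/m\to\mathbf d$ and $P_e\not\to1$. Apply Lemma 1 to a subsequence on which $P_e$ stays away from one. Then $\mathbf D=\mathbf d$ and $\Pr[J=1]>0$, so (4) with $r=0$ gives the inequalities in (5). ∎

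### C. Variable-Length Codes with Common Randomness

**Theorem 2.** Under (2), $\mathcal D^{\rm cr}=\operatorname{conv}\mathcal D^*$ for every $K$. If $\mathbf d\in\mathcal D^{\rm cr}$, then $2\mathbf d\in\mathcal D^*$. No smaller factor is valid for all $K$ and all channels.

*Proof:* The convex hull is achieved by letting $U$ select one of finitely many fixed-length codes. Conversely, let $\mathbf d\in\mathcal D^{\rm cr}$. In Lemma 1 we have $J=1$ almost surely, so $\mathbf D\in\mathcal D^*$ by (4). The mean of an integrable random vector lies in the convex hull of its values, and $E[\mathbf D]\le\mathbf d$ by Fatou's lemma. Since the hull is closed under increasing coordinates, it contains $\mathbf d$.

The factor two comes from the slow-motion argument of scheduling theory [10]. Write $\mathbf d$ as an average of points of $\mathcal D^*$, and average the corresponding rate allocations from the proof of Theorem 1. This gives $\mathbf r(t)\in\mathcal C$ with $\int r_i\,dt=\tau_i$ and $\int tr_i\,dt\le\tau_id_i$. Therefore
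$$\tau(S)\le\sum_{i\in S}\int_0^\infty r_i(t)\Big[2-\frac t{d_i}\Big]^+dt=\int_0^2\sum_{i\in S}\int_0^{\theta d_i}r_i(t)\,dt\,d\theta\le\int_0^2\theta\, G_S(\mathbf d)\,d\theta=G_S(2\mathbf d).$$

Finally, take $P_i=P$ and $\tau_i=1$. Time division in a uniformly random order achieves $\frac{K+1}{2\gamma(P)}\mathbf 1$, whereas $t\mathbf 1\in\mathcal D^*$ requires $t\ge K/\gamma(KP)$. The ratio tends to $2K/(K+1)$ as $P\to\infty$. ∎

## IV. Variable-Length Region for Two-User GMAC

Let $K=2$, and put
$$a=\gamma(P_1),\quad b=\gamma(P_2),\quad c=\gamma(P_1+P_2),\quad \lambda=\frac{c-a}a,\quad\mu=\frac{c-b}b.$$
Since $a\vee b<c<a+b$, we have $\lambda,\mu>0$ and $\lambda\mu<1$. The function $G=G_{\{1,2\}}$ is
$$G(d_1,d_2)=\max\{a(d_1+\lambda d_2),\ b(\mu d_1+d_2)\}.\tag{6}$$
We use (6) on all of $\mathbb R^2$, and note that $G(\mathbf d+t\mathbf 1)=G(\mathbf d)+ct$. Also put
$$T=\frac{\tau_1+\tau_2}c,\qquad p_0=T-\frac{\tau_2}b,\qquad q_0=T-\frac{\tau_1}a.$$

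**Remark 2.** If $q_0\le0$, then (5) reduces to $ad_1\ge\tau_1$, $bd_2\ge\tau_2$ and $a(d_1+\lambda d_2)\ge cT$, which is convex. The case $p_0\le0$ is symmetric. These are Cases I and III of [1]. Case II is $p_0,q_0>0$, where the two sum inequalities listed in [1] are to be read as alternatives. The boundary then runs through
$$\mathbf A=T\mathbf 1+p_0(\lambda,-1),\qquad T\mathbf 1,\qquad\mathbf B=T\mathbf 1+q_0(-1,\mu),$$
and $\mathcal D^*$ is not convex.

### A. Completion Time Region

**Theorem 3.** Let $K=2$ and assume (2). In Cases I and III, $\mathcal D^{\rm v}=\mathcal D^*$. In Case II, $\mathcal D^{\rm v}$ is the set of $\mathbf d$ satisfying
$$\mathbf d-T\mathbf 1\ \ge\ x\bar y\,(s,-p)+\bar xy\,(-q,u)+xy\,(s\vee z,\ u\vee z)\tag{7}$$
for some $x,y\in[0,1]$, $p\in[0,p_0]$, $q\in[0,q_0]$, $s\ge\lambda p$, $u\ge\mu q$ and $z\ge0$ such that
$$G(s\vee z,\ u\vee z)+G(p,q)\ge c(p+q).\tag{8}$$

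The parameters describe the following strategy. With probability $x$, user 1 is *late*: it withholds an amount $cp$ of data, so that an *early* user 2 can finish at time $T-p$. With probability $y$, user 2 does the same with $q$. If both are late, the withheld data compete for the channel, and (8) gives the resulting delay.

Cases I and III follow from Theorem 2 and Remark 2. The rest of this section proves Case II.

### B. Achievability

A codebook must now work against both behaviors of the other user, so we code across phases. We use random tree codes, as in sequential multi-access coding [11].

Each user splits its message into finitely many *parts*, with given sizes and distinct *release times*. Fix a small $\delta>0$. A part of size $\sigma$ has $\lfloor m(1-\delta)\sigma\rfloor$ bits, and empty parts are dropped. For each channel use $n$ and each joint value of the parts released before time $n/m$, user $i$ draws an independent $\mathcal N(0,P_i)$ symbol.

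**Lemma 2.** Fix a time $t$, and suppose that the receiver knows an initial segment of each user's parts. Let $F_i(r)$ be the total size of the unknown parts of user $i$ released in $[r,t)$. Suppose that
$$F_1(r_1)+F_2(r_2)\le G(t-r_1,t-r_2)$$
whenever each $r_i$ is either $t$ or the release time of an unknown part of user $i$ released before $t$. Then all parts released before $t$ can be decoded from $Y^{\lfloor mt\rfloor}$, with ensemble error probability tending to zero.

*Proof:* See Appendix B. ∎

Fix parameters as in Theorem 3. We may assume $z\ge\min\{s,u\}$, since raising $z$ to this value changes neither (7) nor (8). Put
$$\sigma_1=\min\{cp,\ a[s-z]^+\},\qquad\sigma_2=\min\{cq,\ b[u-z]^+\}.$$
At most one of these is positive. An early user releases its whole message at time 0. A late user has three parts:

| | First part | Second part | Third part |
|---|---|---|---|
| User 1 | $\tau_1-cp$ at time $0$ | $cp-\sigma_1$ at $T-p$ | $\sigma_1$ at $T+z$ |
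| User 2 | $\tau_2-cq$ at time $0$ | $cq-\sigma_2$ at $T-q$ | $\sigma_2$ at $T+z$ |

The first parts are non-empty because $\tau_1-cp_0=\mu\tau_2$ and $\tau_2-cq_0=\lambda\tau_1$. We apply Lemma 2 to each combination.

*1) Both early.* Both messages are decoded at time $T$, since $\tau_1\le aT$, $\tau_2\le bT$ and $\tau_1+\tau_2=cT$.

*2) User 1 late, user 2 early.* At time $T-p$ the receiver decodes user 2 and the first part of user 1, since
$$\tau_1-cp\le a(T-p),\qquad\tau_2\le b(T-p),\qquad\tau_1-cp+\tau_2=c(T-p).\tag{9}$$
It decodes the rest at time $T+s$, since $cp\le a(s+p)$ and $\sigma_1\le a[s-z]^+$. The completion times are $T\mathbf 1+(s,-p)$. The reverse combination gives $T\mathbf 1+(-q,u)$.

*3) Both late.* By (9) or its mirror image, the first parts are decoded at time $T-(p\vee q)$. The second parts can be decoded at time $T+z$ if
$$cp-\sigma_1\le a(z+p),\qquad cq-\sigma_2\le b(z+q),\qquad c(p+q)-\sigma_1-\sigma_2\le G(z+p,z+q).$$
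The first two conditions follow from $cp\le a(s+p)$ and $cq\le b(u+q)$. If $\sigma_1=cp$ or $\sigma_2=cq$, they imply the third. Otherwise $G(s\vee z,u\vee z)=cz+\sigma_1+\sigma_2$, and the third condition is (8). A non-empty third part is then decoded at time $T+s$ or $T+u$. The completion times are at most $T\mathbf 1+(s\vee z,u\vee z)$.

It remains to choose the behaviors. By closedness, we may take $x$ and $y$ dyadic. A fixed number of message bits then makes user 1 late with probability $x$, and user 2 late with probability $y$. The users send these bits in turn, by repetition, in a preamble of length $\Theta(\sqrt m)$. The remaining bits go into the selected tree codes. The receiver sets its decoding times from the preamble, so they are stopping times of size $O(m)$.

End all codewords at the last possible decoding time. Replace those that violate (2) by zero, as in Theorem 1, and fix a good realization of the codebooks. Rescaling $m$ and letting $\delta\to0$ shows that (7) is achievable. ∎

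### C. Converse

Let $\mathbf d\in\mathcal D^{\rm v}$ and apply Lemma 1. Then $J=1$ almost surely, $E[\mathbf D]\le\mathbf d$, and $h_1,h_2$ are independent.

*Step 1: Types.* Define
$$s=\min\{t:h_1(t)=0\}-T,\qquad p=\max\{p'\in[0,p_0]:h_1(T-p')\ge cp'\}.$$
Define $u$ and $q$ in the same way from $h_2$ and $q_0$. We call $(s,p)$ and $(u,q)$ the *types* of the users. They are independent.

Call user 1 late if $s>0$ and early otherwise, and likewise for user 2. By (a), $h_1$ decreases at rate at most $a$. A late user 1 therefore has $s\ge-p+cp/a=\lambda p$. Similarly, a late user 2 has $u\ge\mu q$.

Let $z=\min\{D_1,D_2\}-T$ and
$$\mathbf D'=T\mathbf 1+(s\vee z,\ u\vee z).$$
By (b), $h_i(D_i)=0$. Hence $\mathbf D'\le\mathbf D$, and the smaller coordinate of $\mathbf D'$ is $T+z$. Property (b) also gives $h_{12}=h_1+h_2$ from time $T+z$ onwards. It follows that (b), and therefore (4), holds with $\mathbf D'$ in place of $\mathbf D$.

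*Step 2: A lower bound in terms of the types.* We claim that $\mathbf D'-T\mathbf 1\ge\boldsymbol\phi$, where $\boldsymbol\phi$ is given below and $z_0$ is the least non-negative value of $z$ satisfying (8).

| $\boldsymbol\phi$ | User 2 early | User 2 late |
|---|---|---|
| User 1 early | $(0,0)$ | $(-q,u)$ |
| User 1 late | $(s,-p)$ | $(s\vee z_0,\ u\vee z_0)$ |

Suppose both users are early. By (4) with $r=0$, we have $G(s\vee z,u\vee z)\ge0$. If $z<0$, both arguments are non-positive and one is negative, which contradicts (6). Thus $z\ge0$.

Suppose user 1 is late and user 2 is early. Clearly $D_1'\ge T+s$. Let $p'=T-D_2'$, and note that $p'\le p_0$ by (4). If $p'>0$, then (b) and (a) give
$$h_1(T-p')=h_{12}(T-p')\ge cT-c(T-p')=cp'.$$
Hence $p'\le p$ in all cases, that is, $D_2'\ge T-p$. The reverse combination is symmetric.

Suppose both users are late, and say $p\ge q$. By (4), (c) and (a),
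$$cq+G(s\vee z,u\vee z)\ge h_{12}(T-q)\ge h_1(T-q)+h_2(T-q)\ge cp-a(p-q)+cq.$$
Since $G(p,q)=cq+a(p-q)$, this is (8). Also $z\ge\min\{s,u\}>0$, so $z\ge z_0$. This proves the claim, and hence $\mathbf d-T\mathbf 1\ge E[\boldsymbol\phi]$.

*Step 3: Two types per user suffice.* By independence, $E[\boldsymbol\phi]$ is an average, over the type of user 1, of planar vectors obtained by averaging over the type of user 2. By Carathéodory's theorem it is a convex combination of three of these vectors. Moving in direction $-\mathbf 1$ to the boundary of their triangle gives a combination of two that is no larger.

We may therefore replace the law of the first type by a law on at most two values, without increasing either coordinate of $E[\boldsymbol\phi]$. We then do the same for the second type.

Suppose that the combination (early, late) does not occur. Then all values of $\boldsymbol\phi$, and hence their mean, lie in the convex set
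$$\{\mathbf v:\mathbf v\ge p'(\lambda,-1)\text{ for some }p'\in[0,p_0]\}.$$
So (7) holds with $(x,y)=(1,0)$, $p=p'$, $s=\lambda p'$, $q=u=0$ and $z$ large. The case in which (late, early) does not occur is symmetric.

In the remaining case, each user has one early type and one late type. Let $x$ and $y$ be the probabilities of the late types. Then $E[\boldsymbol\phi]$ is the right side of (7) with $z=z_0$. This completes the proof of Theorem 3. ∎

## V. Discussions

Throughout this section, $K=2$ and (2) is assumed.

**Corollary 1.** In Case II, $\mathcal D^*\subsetneq\mathcal D^{\rm v}\subsetneq\mathcal D^{\rm cr}$. No point strictly between $\mathbf A$ and $\mathbf B$ on the segment $\mathbf{AB}$ belongs to $\mathcal D^{\rm v}$.

*Proof:* Let $\rho=1-\lambda\mu>0$. Take $p=p_0$, $q=q_0$, $s=\lambda p_0$, $u=\mu q_0$, a fixed $z$ satisfying (8), and $y=x$. With equality in (7),
$$G(\mathbf d)=cT-x\rho\min\{aq_0,bp_0\}+O(x^2).$$
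Thus $\mathbf d\notin\mathcal D^*$ for small $x>0$.

Next write $\mathbf v=\mathbf d-T\mathbf 1$, $L_1=v_1+\lambda v_2$ and $L_2=\mu v_1+v_2$. Inequality (7) implies
$$L_1/q_0+L_2/p_0\ge-\rho(x\bar y+\bar xy).$$
On the segment $\mathbf{AB}$ the left side equals $-\rho$. This forces $(x,y)=(1,0)$ or $(0,1)$, and then $L_1\ge0$ or $L_2\ge0$. Strictly between $\mathbf A$ and $\mathbf B$, however, both are negative. These points lie in $\mathcal D^{\rm cr}$ by Theorem 2. ∎

By Theorem 2, a weighted sum of completion times has the same minimum over all three regions. The minimax problem, also considered in [1], separates them.

**Theorem 4.** Let $P_1=P_2=P$ and $\tau_1=\tau_2=\tau$, so that $T=2\tau/\gamma(2P)$ and $\lambda=\gamma(2P)/\gamma(P)-1$. The minimum of $\max\{d_1,d_2\}$ over each region is as follows.

| $\mathcal D^*$ | $\mathcal D^{\rm v}$ | $\mathcal D^{\rm cr}$ |
|---|---|---|
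| $T$ | $T\Big(1-\dfrac{(1-\lambda)^3}{8(2-\lambda)}\Big)$ | $T\Big(1-\dfrac{(1-\lambda)^2}4\Big)$ |

*Proof:* See Appendix C. ∎

As $P\to\infty$, the three values divided by $T$ tend to $1$, $15/16$ and $3/4$.

For $K\ge3$ we have shown only that $\mathcal D^*\subseteq\mathcal D^{\rm v}\subseteq\operatorname{conv}\mathcal D^*$. The converse in Section IV uses the fact that the interference seen by one user comes from a single codebook. We leave the exact region $\mathcal D^{\rm v}$ for more users open.

## Appendix A: Proof of Lemma 1

The variables $N_i/m$, $J_m$ and $h^m_S(t)$ are non-negative with bounded means. The countable family is therefore tight, and a subsequence converges in distribution. An open event whose probability tends to zero has probability zero in the limit. It thus suffices to prove each relation at rational times, up to any $\delta>0$, with probability tending to one. Property (a) then gives the continuous extension, and the relations extend to all times.

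Below, densities and moments are conditional on $U$, and all estimates are uniform in $U$. We write $o_P(m)$ for a term that tends to zero in probability after division by $m$.

We use a standard information-spectrum bound [12]. If $\pi$ is the conditional density or mass function of $A$ given $B$, and $\pi'$ is any other, then Markov's inequality gives
$$\Pr[\pi'(A|B)>2^{m\delta}\pi(A|B)]\le2^{-m\delta}.\tag{10}$$

*Property (a).* The initial value is clear. Let $r<t$, $k=\lfloor mr\rfloor$, $n=\lfloor mt\rfloor$ and $l=n-k$. Applying (10) to the posteriors of $W_S$ at times $n$ and $k$ gives $h_S(r)\ge h_S(t)$.

For the upper bound, let $\mathbf X_i,\mathbf Z\in\mathbb R^l$ be the inputs and the noise in channel uses $k+1,\dots,n$. Put $\tilde{\mathbf Y}=\sum_{i\in S}\mathbf X_i+\mathbf Z$, and let $\varphi$ be the standard normal density on $\mathbb R^l$. By Bayes' rule and (10), for any density $\pi'$,
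$$m\big(h_S^m(r)-h_S^m(t)\big)=\log\frac{\varphi(\mathbf Z)}{\pi(\tilde{\mathbf Y}\mid Y^k,W_{S^c})}\le\log\frac{\varphi(\mathbf Z)}{\pi'(\tilde{\mathbf Y})}+o_P(m).\tag{11}$$

Independent codewords may have large inner products, a familiar obstacle in refined converses for this channel [7], [13]. We confine these inner products to a small subspace. Let $V$ be spanned by the eigenvectors of the matrices $\Sigma_i=E[\mathbf X_i\mathbf X_i^{\mathsf T}]$, $i\in S$, with eigenvalue above $\sqrt m$. Each trace is $O(m)$, so $\dim V=O(\sqrt m)$.

Let $\Pi$ be the projection onto $V^\perp$. For distinct $i,j\in S$, independence gives
$$E\langle\Pi\mathbf X_i,\Pi\mathbf X_j\rangle^2=E\big[(\Pi\mathbf X_j)^{\mathsf T}\Sigma_i\,\Pi\mathbf X_j\big]\le\sqrt m\,E\|\mathbf X_j\|^2=O(m^{3/2}).$$
Also $E\langle\Pi\mathbf X_i,\mathbf Z\rangle^2=O(m)$ and $\|\mathbf Z\|^2=l+o_P(m)$. Together with (2), these yield
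$$\|\Pi\tilde{\mathbf Y}\|^2\le l(1+P(S))+o_P(m).$$
Choose $\pi'$ centered Gaussian, with variance $m$ on $V$ and $1+P(S)$ on $V^\perp$. Then
$$\ln\frac{\varphi(\mathbf Z)}{\pi'(\tilde{\mathbf Y})}\le\frac l2\ln(1+P(S))+\frac{\dim V}2\ln m+\frac{\|\tilde{\mathbf Y}\|^2}{2m}+\frac{\|\Pi\tilde{\mathbf Y}\|^2}{2(1+P(S))}-\frac{\|\mathbf Z\|^2}2.$$
The right side is at most $\frac l2\ln(1+P(S))+o_P(m)$. With (11), this proves (a).

*Property (b).* By the chain rule,
$$h^m_S(t)-h^m_{S\setminus\{i\}}(t)=-\tfrac1m\log\pi(W_i\mid Y^n,W_{S^c})\ge0.\tag{12}$$
On $\{N_i\le n\}$, the estimate $\hat W_i$ is determined by $Y^n$. Conditioning on $(Y^n,W_{S^c})$ gives
$$\Pr\big[N_i\le n,\ \hat W_i=W_i,\ \pi(W_i\mid Y^n,W_{S^c})<2^{-m\delta}\big]\le2^{-m\delta}.$$
Hence the open event $\{D_i<t,\ J>\frac12,\ h_S(t)-h_{S\setminus\{i\}}(t)>\delta\}$ has probability zero.

*Property (c).* By (12), $h_{12}^m(t)-h_2^m(t)=-\frac1m\log\pi(W_1\mid Y^n)$. By (10) with $B=(Y^n,W_2)$, this is at least $h_1^m(t)-\delta$ with probability tending to one.

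*Independence.* We must show that the shared noise does not act as common randomness. As in Polyanskiy and Verdú [14], we use the Gaussian Poincaré inequality $\operatorname{Var}\psi(Z^n)\le E\|\nabla\psi(Z^n)\|^2$.

Let $\mathbf x(w)$ be the first $n$ symbols of the codeword of user 1 for message $w$. Then
$$mh_1^m(t)=\log\sum_w\exp\Big(\langle\mathbf x(w)-\mathbf x(W_1),Z^n\rangle-\tfrac12\|\mathbf x(w)-\mathbf x(W_1)\|^2\Big).$$
Its gradient in $Z^n$ is a constant times a convex combination of the vectors $\mathbf x(w)-\mathbf x(W_1)$. By (2), the gradient has norm $O(\sqrt m)$. Hence $\operatorname{Var}(h_1^m(t)\mid W_1)=O(1/m)$.

Thus $h_1^m(t)$ differs from a function of $W_1$ by a term that vanishes in probability. The same holds for $h_2^m(t)$ and $W_2$. The messages are independent, so the limits $h_1$ and $h_2$ are independent. ∎

## Appendix B: Proof of Lemma 2

For each pair $\mathbf r=(r_1,r_2)\ne(t,t)$ allowed in the lemma, let $G_{\mathbf r}=G(t-r_1,t-r_2)>0$ and $S_n=\{i:r_i<n/m\}$. For a candidate pair of codewords, define
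$$\imath_{\mathbf r}=\sum_{n\le mt}\log\frac{\pi(Y_n\mid x_{1,n},x_{2,n})}{\pi(Y_n\mid (x_{i,n})_{i\notin S_n})},$$
where the densities are those of (1) with independent $\mathcal N(0,P_i)$ inputs. The decoder seeks the unique candidate that agrees with the known parts and has $\imath_{\mathbf r}>m(1-\delta/2)G_{\mathbf r}$ for all $\mathbf r$.

For the true candidate, the terms are independent, with means $f(S_n)$ and bounded variances. Thus $\imath_{\mathbf r}/m\to G_{\mathbf r}$ in probability, and all tests are passed with probability tending to one.

For a wrong candidate, let $r_i$ be the release time of the first wrong part of user $i$, with $r_i=t$ if there is none. At channel use $n$, its symbols equal the transmitted ones for $i\notin S_n$ and are fresh independent Gaussians for $i\in S_n$. Hence $E[2^{\imath_{\mathbf r}}]=1$, and the candidate passes with probability at most $2^{-m(1-\delta/2)G_{\mathbf r}}$. By hypothesis, there are at most $2^{m(1-\delta)G_{\mathbf r}}$ such candidates. A union bound over them and over the finitely many $\mathbf r$ completes the proof. ∎

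## Appendix C: Proof of Theorem 4

Here $\mu=\lambda\in(0,1)$ and $p_0=q_0=T(1-\lambda)/2$. The value for $\mathcal D^*$ is in [1]. By (5) and (6), every point of $\mathcal D^*$ has $d_1+d_2\ge2T-(1-\lambda)p_0$. The midpoint of $\mathbf{AB}$ attains this bound with equal coordinates, which gives the value for $\mathcal D^{\rm cr}$.

For $\mathcal D^{\rm v}$, rescale time so that $p_0=1$. We must show that the largest $v$ with $(T-v)\mathbf 1\in\mathcal D^{\rm v}$ is
$$v^*=\frac{(1-\lambda)^2}{4(2-\lambda)}.$$
This value is attained by $p=q=z=1$, $s=u=\lambda$ and $x=y=\frac{1-\lambda}{2(2-\lambda)}$.

Conversely, suppose that (7) and (8) hold with $\mathbf d=(T-v)\mathbf 1$ and $v>0$. Then $\xi=xp$ and $\eta=yq$ are positive. For positive $\alpha,\alpha',\beta$, we will use the bound
$$\min\{\alpha\eta,\alpha'\xi\}-\beta\xi\eta\le\sqrt{\alpha\alpha'\xi\eta}-\beta\xi\eta\le\frac{\alpha\alpha'}{4\beta}.\tag{13}$$
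Let $(g_1,g_2)=(s\vee z,u\vee z)$, and assume $g_1\ge g_2$ by symmetry. Since $G(g_1,g_2)\le cg_1$, inequality (8) gives
$$(1+\lambda)g_1\ge\min\{p,q\}+\lambda\max\{p,q\}.\tag{14}$$

*1) $g_1=g_2$.* By (14), $g_1\ge pq$. Hence (7) gives
$$v\le\bar x\eta-\lambda\bar y\xi-\xi\eta,\qquad v\le\bar y\xi-\lambda\bar x\eta-\xi\eta.$$
Add $\lambda$ times either inequality to the other, and use $\bar x\le1-\xi$ and $\bar y\le1-\eta$. This yields
$$v\le(1-\lambda)\min\{\xi,\eta\}-(2-\lambda)\xi\eta,$$
so $v\le v^*$ by (13).

*2) $g_1>g_2$.* Now $g_1=s$. Put $k=\min\{1,s/p\}\in[\lambda,1]$ and $\epsilon=\lambda(1-k)$.

We first show that $q\le k-\epsilon$. This is clear if $k=1$. If $k<1$, then (14) forces $q<p$, and it then gives $q\le p(k-\epsilon)\le k-\epsilon$. In both cases $k/q\ge1+\epsilon$.

Since $g_2\ge u\ge\lambda q$, inequality (7) gives
$$v\le\eta-k\xi-\xi\eta,\qquad v\le\xi-\lambda\eta-\xi\eta/q.$$
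Combining these with weights $(1,k)$ and $(\lambda,1)$, we obtain
$$v\le\frac{1-k\lambda}{1+k}\,\eta-\frac{1+k/q}{1+k}\,\xi\eta,\qquad v\le\frac{1-k\lambda}{1+\lambda}\,\xi-\frac{\lambda+1/q}{1+\lambda}\,\xi\eta.$$
Both fractions multiplying $\xi\eta$ are weighted averages of $1$ and $1/q\ge1$, and the second gives more weight to $1/q$. So (13) applies with $\beta$ equal to the first. Using $1-k\lambda=1-\lambda+\epsilon\le1-\lambda^2$, we get
$$v\le\frac{(1-k\lambda)^2}{4(1+\lambda)(1+k/q)}\le\frac{(1-\lambda)(1-\lambda+\epsilon)}{4(2+\epsilon)}.$$
The last expression increases with $\epsilon$. It equals $v^*$ at the largest possible value, $\epsilon=\lambda(1-\lambda)$. ∎
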